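# The Computational Price of Byzantine Robustness in Decentralized Learning of Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning (DFL), clients train by exchanging messages with their neighbors, some of whom may be malicious. The BALANCE defense of Fang et al. addresses a severe threat model: the attacker knows all training data, malicious neighbors may form a majority, and the benign clients are only assumed to be connected. Its guarantees leave open whether collaboration can help at all in this model. We observe that with nearly half of the clients malicious, the guaranteed statistical gain is at most a factor of two. We then show that a *computational* gain survives, and we quantify its price for Gaussian single-index models.

Suppose that each client has enough data to check a candidate feature, while about $s$ clients are needed to find one efficiently without an attack. We give a polynomial-time protocol, SPREAD, under which all benign clients learn the feature. It needs a connected benign subgraph and one benign client with about $s+\varepsilon(\varepsilon+\beta^2)s^2$ benign neighbors, up to logarithmic factors. Here $\beta$ is the signal strength and $\varepsilon$ is that client's ratio of malicious to benign neighbors, which may be any constant or tend to zero.

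When the label signal has amplitude at most $\varepsilon\le1$, we prove a matching lower bound of order $s+\varepsilon^2s^2$ in the low-degree model. Under the tensor PCA conjecture, the exponent two is optimal for all polynomial-time protocols on weak-signal instances in which up to half of the clients flip their labels. Finally, on a degree-four ring without signatures, a malicious fraction $\tilde O(1/s)$ makes learning low-degree hard for any polynomial number of clients, although the benign clients stay connected. With signatures, $\tilde O(s)$ clients suffice on the same graph.

## 1 Introduction

DFL removes the server from federated learning. Each client talks only to its neighbors in a communication graph, so each client must defend itself against poisoned messages. Most provable defenses require that malicious clients have limited weight in every neighborhood [2, 3, 4].

Fang et al. [1] proposed to drop this requirement. In their BALANCE rule, a client accepts a neighbor's model when it is close to the client's own model. The attacker may know all training data, no client knows how many of its neighbors are malicious, and the only graph assumption is that the benign clients induce a connected subgraph. Their experiments report robustness even against malicious majorities.

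Their convergence theorems, however, do not show that a client benefits from its neighbors. Both bounds are smallest when the acceptance radius is zero, and the proofs never use connectivity. In the non-convex case the guarantee is approximate stationarity, which can hold at a model that has learned nothing. This leaves a basic question: *what can collaboration achieve in this threat model, and at what cost?*

Statistically, it can achieve almost nothing. An attacker who knows a client's data and controls half of the other clients can present a second world that explains those data equally well (Proposition 1). But in non-convex learning, the amount of data needed to *identify* a good model can be far smaller than the amount needed to *find* it efficiently. A client in this gap can check a proposal but needs peers to produce one.

**Our work:** We study this gap in the Gaussian single-index model, a standard model of feature learning. Labels depend on one hidden direction in $\mathbb R^d$, and the signal appears at order $k\ge3$ with strength $\beta$. About $d/\beta^2$ samples identify the direction, while efficient algorithms use about $d^{k/2}/\beta^2$. With $m$ samples per client, the attack-free requirement is therefore about
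$$s=\frac{d^{k/2}}{m\beta^2}$$
clients. We work in the regime where $m\beta^2$ exceeds $d$ by a polylogarithmic factor. Our contributions are as follows.

- We propose SPREAD (**sp**ectral **re**weighting **a**nd **d**iffusion). For any constant ratio of malicious to benign neighbors, one client with $\tilde O(s^2)$ benign neighbors finds the feature in polynomial time. The feature then reaches the whole connected benign subgraph, however many malicious neighbors the other clients have (Theorem 1).
- For sufficiently noisy labels and a malicious-to-benign ratio $\varepsilon\le1$, we show that the number of clients needed is $\tilde\Theta(s+\varepsilon^2s^2)$, where the lower bound is in the low-degree model (Theorem 2). For weak-signal instances with up to half of the clients flipping labels, we derive the exponent two from the tensor PCA conjecture (Theorem 3).
- We show that benign connectivity alone does not suffice in the low-degree model. On a ring without signatures, a vanishing malicious fraction defeats any polynomial number of clients (Theorem 4). Signatures remove this barrier, and so does expansion when the malicious fraction is small (Corollary 1).

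## 2 Preliminaries and Related Work

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. The integer $k\ge3$ is fixed and $d\to\infty$. The number of clients $N$ and the local sample size $m$ are at most polynomial in $d$. We put $L=(\log d)^C$ for a sufficiently large constant $C=C(k)$.

Let $\mathrm{He}_j$ be the monic Hermite polynomials. The Hermite tensor $\mathbf H_k(x)$ is the $k$-th derivative of $t\mapsto e^{\langle t,x\rangle-\|t\|^2/2}$ at $t=0$. Its entries with distinct indices are products of coordinates of $x$. For a unit vector $u$ and $x\sim\mathcal N(0,I_d)$, the generating function gives
$$\langle\mathbf H_k(x),u^{\otimes k}\rangle=\mathrm{He}_k(\langle u,x\rangle),\qquad \mathbb E[\mathbf H_k(x)\mid\langle u,x\rangle]=\mathrm{He}_k(\langle u,x\rangle)\,u^{\otimes k}.\tag{1}$$

### 2.1 Decentralized Learning of Single-Index Models

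The clients are the vertices of an undirected graph $\mathcal G$ and communicate in synchronous rounds. Client $i$ has neighbor set $\mathcal N_i$, and $\mathcal G_B$ is the subgraph induced by the benign clients.

In a single-index model, $x\sim\mathcal N(0,I_d)$ and the label $y$ depends on $x$ only through $\langle u,x\rangle$. When the first nonzero Hermite coefficient of the link has order $k$, the population loss is nearly flat at a random model [7]. Damian et al. [8] showed that about $d^{k/2}$ clean samples suffice for efficient learning, where $k$ is minimized over label transformations. They also showed that this many are necessary for statistical query and low-degree algorithms.

### 2.2 Byzantine-robust Aggregation and Robust Estimation

Robust gossip [3, 4] bounds the malicious weight at every client. The identification method of Zhang et al. [5] assumes a benign majority and a contamination model for malicious data. Semi-verified methods [6, 9] tolerate a malicious majority by using clean data that the attacker has not seen. Table 1 summarizes the comparison.

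**Table 1: Guarantees of existing approaches and of SPREAD.**

| Method | Malicious majority allowed | Attacker knows all data | Proven gain from peers |
|---|---|---|---|
| BALANCE [1] | ✓ | ✓ | ✗ |
| Robust gossip [3, 4] | ✗ | ✓ | ✓ |
| Semi-verified learning [6, 9] | ✓ | ✗ | ✓ |
| SPREAD (single-index models) | ✓ | ✓ | ✓ (computational) |

Das et al. [10] learn single-index models under a small fraction of corrupted samples, starting from a second-order spectral estimate. Our setting has higher-order signals and allows a corrupted majority. One could apply a Euclidean list-decoding method [6] to the clients' $k$-th moment tensors. Its covariance condition then requires about $s\,d^{k/2}$ benign clients, which exceeds $s^2$ by the factor $m\beta^2\ge d$.

Quadratic computational gaps are known for other robust estimation problems [11, 12]. An expression of the same shape as $s+\varepsilon^2s^2$ is the *statistical* cost of robust mean testing [13].

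We use several existing ideas. Downweighting by scores is the filter method of robust statistics [14], and combining it with moment certificates follows [15]. Our convex set is the realignment relaxation from quantum information [16], and the certificate is related to those for tensor PCA [17]. We prove it by iterating the matrix Khintchine inequality [18, 19]. The lower bounds use the low-degree method [20], covering graphs [21], and a path-overlap calculation like that of [22].

## 3 Problem Statement

**Threat Model:** The attacker controls a set of clients, fixed before the data and the protocol's coins are drawn. These clients may send arbitrary messages, and different messages to different neighbors. There are no signatures unless stated otherwise. When signatures are available, every client has a publicly known key and benign signatures cannot be forged.

**Attacker's Knowledge:** For our upper bounds, the attacker is computationally unbounded. It knows the graph, the hidden direction, all training data and all coins. This includes the full-knowledge attacker of [1].

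**Defender's Knowledge and Goal:** A benign client knows $k$ and $N$. It does not know the link function, the signal strength or the number of malicious neighbors. Every benign client should output, in polynomial time, a unit vector close to $\pm u$. We count arithmetic operations on real numbers.

## 4 The SPREAD Algorithm

SPREAD has a search step and a diffusion step.

**Step I (Search):** Client $i$ sends the moment tensor $S_i=\sum_{j\le m}y_{ij}x_{ij}^{\otimes k}$ to its neighbors. A receiver draws a uniformly random orthogonal matrix $O$. For a vector $x$, let $x^{(1)},\dots,x^{(k)}$ be $k$ disjoint blocks of $Ox$, each with $d_0=\lfloor d/k\rfloor$ coordinates. Put $h=\lfloor k/2\rfloor$, $q=d_0^h$ and
$$a=x^{(1)}\otimes\dots\otimes x^{(h)},\qquad b=x^{(h+1)}\otimes\dots\otimes x^{(2h)}.$$
Let $g=x^{(k)}$ and $r=d_0$ if $k$ is odd, and let $g=1$ and $r=1$ if $k$ is even. A sample defines the matrix
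$$X=y\,(a\otimes b)g^{\top}\in\mathbb R^{q^2\times r}.$$
The sum $T_i=\sum_jX_{ij}$ is a linear function of $S_i$, so the receiver can compute it.

The signal in $T_i$ lies along a product vector, so only product directions need to be protected. Let $\mathcal R$ be the rearrangement of matrix entries determined by
$$\mathcal R\big((a\otimes b)(a'\otimes b')^\top\big)=(a\otimes a')(b\otimes b')^\top.$$
Define
$$\mathcal K=\{Z\in\mathbb R^{q^2\times q^2}:\ Z\succeq0,\ \operatorname{tr}Z\le1,\ \|\mathcal R(Z)\|_*\le1\},\qquad\|T\|_Z^2=\operatorname{tr}(T^\top ZT).$$
Each $\|\cdot\|_Z$ is a seminorm, and $\mathcal K$ contains $zz^\top$ for every unit product vector $z$. Let $Z_{[1]}$ be the partial trace of $Z$ over all blocks but the first. We identify its eigenvectors with unit vectors of $\mathbb R^d$ by padding with zeros and applying $O^\top$.

> **Algorithm 1: ListDecode.**
>
> 1. Compute $T_i$ and set $c_i=1$ for every input tensor.
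> 2. While $c_iT_i\neq0$ for some $i$:
>    - Find $Z\in\mathcal K$ maximizing $\sum_ic_i\|T_i\|_Z^2$ within a factor of two.
>    - Find $Z'\in\mathcal K$ maximizing $\|\sum_ic_iT_i\|_{Z'}^2$ within a factor of two.
>    - Add orthonormal eigenbases of $Z_{[1]}$ and $Z'_{[1]}$ to the list.
>    - For all $i$, set $c_i\leftarrow c_i\big(1-\|T_i\|_Z^2/\max_{j:c_j>0}\|T_j\|_Z^2\big)$.
> 3. Return the list.

The loop has no stopping threshold, which is why the number of malicious inputs is not needed. The candidates from $Z$ handle large malicious fractions, and those from $Z'$ handle small ones.

**Step II (Diffusion):** Like BALANCE, SPREAD uses a client's own information as a reference. Let $\chi$ be the piecewise linear function that equals $1$ on $[-R,R]$ and $0$ outside $[-R-1,R+1]$, where $R=2\sqrt{\log m}$. For a unit vector $w$, put $z_j=\langle w,x_{ij}\rangle$ and
$$P_i(w)=\frac1m\sum_{j\le m}y_{ij}\,\chi(z_j)\big(\mathrm{He}_{k-1}(z_j)\,x_{ij}-(k-1)\mathrm{He}_{k-2}(z_j)\,w\big).$$
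This is a truncated tensor power step on the client's own data. Given a set $\mathcal W$ of unit vectors, $\mathrm{Select}_i(\mathcal W)$ picks the $w\in\mathcal W$ with the largest $\|P_i(w)\|$ and returns $P_i(w)/\|P_i(w)\|$.

We will show that $P_i(w)$ is close to the line through $u$ for *every* $w$. A malicious proposal can therefore win the selection only by being nearly as useful as the best benign one.

> **Algorithm 2: SPREAD, at client $i$.**
>
> 1. Send $S_i$ to all neighbors.
> 2. Set $w_i^0=\mathrm{Select}_i\big(\mathrm{ListDecode}(S_j:j\in\mathcal N_i\cup\{i\})\big)$.
> 3. For $t=1,\dots,N$, exchange models and set $w_i^t=\mathrm{Select}_i(\{w_j^{t-1}:j\in\mathcal N_i\cup\{i\}\})$.

Missing or malformed tensors are replaced by zero. Missing, malformed or undefined models are replaced by a fixed unit vector.

**Complexity analysis:** Step I sends $d^k$ numbers per link once. Every iteration of Algorithm 1 sets a weight to zero, so client $i$ solves at most $2(|\mathcal N_i|+1)$ semidefinite programs of size polynomial in $d$. A round of Step II sends $d$ numbers per link and takes $O(md|\mathcal N_i|)$ operations.

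## 5 Theoretical Performance Analysis

We first explain why the gain must be computational.

**Proposition 1 (The Statistical Limit).** *Consider any family of data distributions, any prior on its parameter and any pseudometric loss. Let $\mathcal G$ be the complete graph on $2f+1$ clients. For every protocol, there is an attack by $f$ clients who know the data of client 1 with the following property. Client 1 is benign, and its expected loss is at least half of the Bayes risk attainable from its own data.*

*Proof.* See Appendix B.

Our upper bound uses two assumptions.

**Assumption 1.** The benign samples are independent, with $x\sim\mathcal N(0,I_d)$ and $|y|\le1$. The label depends on $x$ only through $\langle u,x\rangle$, for a common unit vector $u$. The label distribution may vary between clients, subject to $\beta_i:=\mathbb E[y\,\mathrm{He}_k(\langle u,x\rangle)]\in[\beta,2\beta]$ for some $\beta>0$.

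**Assumption 2.** The benign subgraph $\mathcal G_B$ is connected.

**Theorem 1 (Learning under Attack).** *Suppose that Assumptions 1 and 2 hold. Suppose that the neighborhood of some benign client, itself included, contains $n$ benign and $f=\varepsilon n$ malicious clients, where*
$$m\beta^2\ge L(1+\varepsilon)^{k-1}d,\qquad n\ge L\big(s+\varepsilon(\varepsilon+\beta^2)s^2\big).\tag{2}$$
*Then with probability $1-o(1)$, for every attack, every benign client in SPREAD satisfies*
$$\sqrt{1-\langle w_i^N,u\rangle^2}\le(\log d)^k\sqrt{\frac{d}{m\beta^2}}=o(1).$$

*Proof.* See Appendix A.

Theorem 1 allows $\varepsilon>1$, and the other neighborhoods are restricted only by Assumption 2. Sparse graphs can be handled by relaying the tensors.

**Corollary 1 (Sparse Graphs).** *Under Assumptions 1 and 2, SPREAD with relayed tensors runs in polynomial time and satisfies the conclusion of Theorem 1 in each of the following cases.*

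*(a) Signatures are available, and (2) holds with $n$ and $f$ the total numbers of benign and malicious clients.*

*(b) $\mathcal G$ is regular, and the nontrivial eigenvalues of its random walk have absolute value at most a constant $\nu\in(0,1)$. The malicious fraction is at most a constant $\phi<1/2$ with $\zeta:=\log(1-2\phi)/\log\nu<1/3$. Moreover $s\ge1$, and $J=\lceil(Ls)^{2/(1-3\zeta)}\rceil$ satisfies $N\ge2J$ and $m\beta^2\ge L^2J^{\zeta(k-1)}d$. In this case the protocol is given $J$, $\nu$ and public coins.*

*Proof.* See Appendix A.

For the lower bounds we use identically distributed clients.

**Assumption 3.** The direction $u$ is uniform on the sphere, and $y\in\{\pm1\}$ has conditional mean $\theta\sigma(\langle u,x\rangle)$. The function $\sigma:\mathbb R\to[-1,1]$ is fixed, with $\mathbb E[\sigma\,\mathrm{He}_j]=0$ for $j<k$ and $\mathbb E[\sigma\,\mathrm{He}_k]>0$. The amplitude $\theta\in(0,1]$ may depend on $d$, and $\beta=\theta\,\mathbb E[\sigma\,\mathrm{He}_k]$ satisfies $m\beta^2\ge Ld$.

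Such a $\sigma$ exists for every $k$. One example is the degree-$k$ orthogonal polynomial for the Gaussian weight on $[-1,1]$, rescaled and extended by zero.

Let $\mathbb P$ be a distribution of polynomially many labelled samples with independent standard Gaussian features. Let $\mathbb Q$ have the same features and independent fair labels. Define
$$\mathrm{Adv}_D=\sup_\varphi\frac{\mathbb E_{\mathbb P}\varphi}{(\mathbb E_{\mathbb Q}\varphi^2)^{1/2}}.$$
The supremum is over polynomials of degree at most $D$ in the labels. Their coefficients may be arbitrary functions of all features and public randomness.

We call learning **degree-$D$ hard** under an attack if there is such a pair $(\mathbb P,\mathbb Q)$ with two properties:

1. $\mathrm{Adv}_D=1+o(1)$.
2. Suppose that a polynomial-time protocol gives *some* benign client $|\langle w_i,u\rangle|\ge1/2$ with probability $p$ under the attack. Then a polynomial-time test accepts $\mathbb P$ with probability at least $p-o(1)$ and $\mathbb Q$ with probability $o(1)$.

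For $D\gg\log d$ this is standard evidence of computational hardness [20]. It is not a proof of hardness for all algorithms.

**Theorem 2 (The Price of Robustness).** *Let Assumption 3 hold, let $\theta\le\varepsilon\le1$, and let $\mathcal G$ be complete, with or without signatures. Make each client malicious independently with probability $\varepsilon/(1+\varepsilon)$. If*
$$N=o\big((s+\varepsilon^2s^2)/D^k\big),$$
*then learning is degree-$D$ hard under an attack that only changes the labels of malicious clients.*

*Proof.* See Appendix C.

Here $\beta^2=O(\varepsilon)$, so Theorems 1 and 2 agree up to polylogarithmic factors when $D$ is polylogarithmic. For such noisy labels, robustness is free up to $\varepsilon\approx s^{-1/2}$, and a constant malicious fraction squares the number of clients.

To cover all polynomial-time protocols, we use the tensor PCA conjecture [23, 17, 12] in the following form.

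**Conjecture (Tensor PCA).** Fix an integer $K\ge3$ and constants $\delta,c>0$. Let $v$ be uniform on $\{\pm t^{-1/2}\}^t$, and let $Y$ be $t^{K/4-\delta}v^{\otimes K}$ plus independent standard Gaussian entries. No randomized polynomial-time algorithm maps $Y$ to a unit vector $\hat v$ with $\mathbb E\langle\hat v,v\rangle^2\ge c$ for all large $t$.

**Theorem 3 (Label Flipping).** *Assume the conjecture. Fix $0<p<k/2-1$ and a rational $p'\in(0,2p)$. For an infinite sequence of dimensions, there are identically distributed instances of Assumption 1 with $m=d^{3k}$, $s=\Theta(d^p)$ and $N=d^{p'}$, on the complete graph, for which no polynomial-time protocol has the following guarantee. For every $u$ and every set of at most $N/2$ clients that flip their labels, all benign clients reach $|\langle w_i,u\rangle|\ge1/2$ with probability at least $1/2$.*

*Proof.* See Appendix D.

By Theorem 1, $\tilde O(d^{2p})$ clients suffice for the same data distributions.

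Our last result concerns the ring on $\mathbb Z_N$ in which $i$ is adjacent to $i\pm1$ and $i\pm2$.

**Theorem 4 (Connectivity Is Not Enough).** *Let Assumption 3 hold on this ring, without signatures. There is a constant $c=c(\sigma,k)>0$ such that the following holds whenever $4\le\ell\le cs/D^{k/2}$ and $N\ge2\ell$ is a multiple of $\ell$. There is an attack by at most $2N/\ell$ clients that leaves $\mathcal G_B$ connected and under which learning is degree-$D$ hard. The attacker needs neither $u$ nor the benign data, and it runs in polynomial time if the protocol does.*

*Proof.* See Appendix E.

**Remark.** Take $D$ polylogarithmic and $\ell=\tilde\Theta(s)$. The malicious fraction is then $\tilde O(1/s)$, and Theorem 4 applies to arbitrarily large polynomial $N$. Against the same malicious fraction, Corollary 1(a) succeeds with $\tilde O(s)$ clients. In the low-degree model, connectivity is enough to spread a feature but not to discover it.

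## 6 Discussion and Limitations

**Range of tightness:** The bounds match when $\theta\le\varepsilon\le1$. We do not claim that Theorem 1 is optimal when $\varepsilon$ grows polynomially or is much smaller than the label amplitude.

**Nature of the lower bounds:** In our regime, exhaustive search on one client's data finds the feature. Any lower bound must therefore restrict computation. Theorems 2 and 4 use the low-degree model and allow constant signal strength. Theorem 3 covers all polynomial-time protocols, but it needs a conjecture and a polynomially small signal.

**Cost and scope:** Step I is far more expensive than model averaging, so SPREAD does not meet the efficiency goal of [1]. The analysis allows different link functions across clients, but it requires Gaussian features and a common direction. We report no experiments.

## 7 Conclusion and Future Work

In the threat model of BALANCE, peers can help a client find a feature that its own data can verify. For single-index models with noisy labels, SPREAD attains the low-degree threshold $\tilde\Theta(s+\varepsilon^2s^2)$ for $\varepsilon\le1$, without knowing the number of malicious clients. It remains open to find the optimal dependence on large $\varepsilon$, to reach the threshold with gradient-sized messages, and to learn several features at once.

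## A Proofs of Theorem 1 and Corollary 1

We start with a deterministic guarantee for Algorithm 1. Lemmas 2–4 are proved in Appendix F.

**Lemma 1.** *Suppose that Algorithm 1 receives $n+f$ inputs, and put $\varepsilon=f/n$. Suppose that a set $H$ of $n$ inputs has the form $T_i=\lambda_izv^\top+W_i$, where $z$ is a unit product vector, $v$ is a unit vector, $\lambda>0$ and $\lambda_i\in[\lambda,2\lambda]$. Assume that for all $Z\in\mathcal K$,*
$$\sum_{i\in H}\|W_i\|_Z^2\le n\lambda^2\eta^2,\qquad\Big\|\sum_{i\in H}W_i\Big\|_Z\le\frac{n\lambda}{10},\tag{3}$$
*where $\varepsilon\eta^2\le10^{-7}$. Then one of the computed matrices $\bar Z\in\{Z,Z'\}$ satisfies*
$$z^\top\bar Zz\ge\delta:=\frac1{144(1+\varepsilon)}.$$

*Proof.* Write $Z^*=zz^\top\in\mathcal K$, and note that $\|zv^\top\|_Z^2=z^\top Zz$. In each iteration, the weight removed from input $i$ is proportional to its *score* $c_i\|T_i\|_Z^2$.

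*Case 1: $\varepsilon>10^{-4}$.* Then $1+\varepsilon\le10001\varepsilon$, so $\eta^2\le\delta$. Suppose that every computed $Z$ has $z^\top Zz<\delta$. We claim that in every iteration, $H$ accounts for at most a fraction $1/(2(1+\varepsilon))$ of the removed weight.

Assume that the claim holds for all earlier iterations. The initial total weight is $(1+\varepsilon)n$, so $\sum_Hc_i\ge n/2$. By Minkowski's inequality and (3),
$$\Big(\sum_{i\in H}c_i\|T_i\|_{Z^*}^2\Big)^{1/2}\ge\lambda\sqrt{n/2}-\lambda\eta\sqrt n\ge\frac{\lambda\sqrt n}{2}.\tag{4}$$
Hence the next $Z$ has total score at least $n\lambda^2/8$. Its score on $H$ is at most
$$n\lambda^2(2\sqrt\delta+\eta)^2\le9\delta n\lambda^2.$$
The ratio is at most $72\delta=1/(2(1+\varepsilon))$, which proves the claim.

Thus (4) holds after every iteration, and the loop never stops. This is impossible, because each iteration sets a positive weight to zero.

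*Case 2: $\varepsilon\le10^{-4}$.* Then $\sqrt\varepsilon(2+\eta)\le1/30$. Put $V=n\lambda^2(2+\eta)^2$. By (3), $\sum_H\|T_i\|_Z^2\le V$ for all $Z\in\mathcal K$.

Consider the first weights that satisfy
$$\sup_{Z\in\mathcal K}\sum_ic_i\|T_i\|_Z^2\le4V.$$
Such weights exist, because the supremum is zero when the loop stops. In each earlier iteration the total score exceeded $2V$, so $H$ lost no more weight than the other inputs did. Therefore $\sum_H(1-c_i)\le f$.

Let $\Lambda=\sum_H\lambda_i\ge n\lambda$. We have
$$\sum_ic_iT_i-\Lambda zv^\top=\sum_{i\in H}W_i+\sum_{i\notin H}c_iT_i-\sum_{i\in H}(1-c_i)T_i.$$
By Cauchy–Schwarz, for every $Z\in\mathcal K$ the right side has seminorm at most
$$\frac{n\lambda}{10}+\sqrt{4fV}+\sqrt{fV}=n\lambda\Big(\frac1{10}+3\sqrt\varepsilon(2+\eta)\Big)\le\frac\Lambda5.$$
In particular, $\|\sum_ic_iT_i\|_{Z^*}\ge4\Lambda/5$. So the loop has not stopped, and the matrix $Z'$ computed from these weights satisfies
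$$\sqrt{z^\top Z'z}\ge\frac4{5\sqrt2}-\frac15>\frac13.$$
This gives $z^\top Z'z>\delta$. ∎

**Proof of Theorem 1.** Call the client in the hypothesis the *seed*, and let $H$ be the set of benign clients in its neighborhood.

The vector $Ou$ is uniform on the sphere. With probability $1-o(1)$, all its blocks therefore satisfy $\|u^{(j)}\|^2\ge1/(2k)$. Condition on such an $O$. By (1), for $i\in H$,
$$\mathbb ET_i=\lambda_izv^\top,\qquad\lambda_i=m\beta_i\prod_{j\le k}\|u^{(j)}\|.$$
Here $z$ is the normalization of $u^{(1)}\otimes\dots\otimes u^{(2h)}$. The vector $v$ is the normalization of $u^{(k)}$ for odd $k$, and $v=1$ for even $k$. We take
$$\lambda=m\beta\prod_j\|u^{(j)}\|\ge(2k)^{-k/2}m\beta.$$

Apply Lemma 2 to the $n$ batches in $H$. With probability $1-o(1)$, the first condition in (3) holds with
$$\eta^2=O\Big(L_0\Big(\frac d{m\beta^2}+\frac s{\sqrt n}+\frac{\beta^2s^2}n\Big)\Big).$$
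By (2), $\varepsilon\eta^2=O(L_0/\sqrt L)=o(1)$.

Apply Lemma 2 again, treating all $nm$ samples as one batch. With probability $1-o(1)$,
$$\sup_{Z\in\mathcal K}\frac{\|\sum_HW_i\|_Z^2}{n^2\lambda^2}=O\Big(L_0\Big(\frac sn+\frac{\beta^2s^2}{n^2}\Big)\Big)=o(1),$$
where we used $\beta\le\sqrt{k!}$. Neither event involves the malicious inputs.

Lemma 1 now gives a computed matrix $\bar Z$ with $z^\top\bar Zz\ge\delta$. For $z_1=u^{(1)}/\|u^{(1)}\|$, positivity of $\bar Z$ gives $z_1^\top\bar Z_{[1]}z_1\ge\delta$. The eigenvalues of $\bar Z_{[1]}$ are nonnegative and sum to at most one. So one of the listed eigenvectors has squared inner product at least $\delta$ with $z_1$. The seed's list therefore contains a vector $w$ with
$$|\langle w,u\rangle|\ge\rho_0:=\sqrt{\delta/(2k)}.$$

By a union bound, the conclusion of Lemma 3 holds at all benign clients with probability $1-o(1)$. Suppose that $\mathcal W$ contains a vector with $|\langle w,u\rangle|\ge\rho$, where $\beta\rho^{k-1}>\xi$. The selected vector $\bar w$ then has $\|P_i(\bar w)\|\ge\beta\rho^{k-1}-\xi$. Also, $P_i(\bar w)$ is within $\xi$ of the line through $u$. Hence, whatever else $\mathcal W$ contains,
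$$\sqrt{1-\langle\mathrm{Select}_i(\mathcal W),u\rangle^2}\le\frac{\xi}{\beta\rho^{k-1}-\xi}.\tag{5}$$

The first condition in (2) gives $\beta\rho_0^{k-1}\ge3\xi$. By (5), the seed's initial model satisfies $|\langle w^0,u\rangle|\ge1/2$.

Now apply (5) with $\rho=1/2\ge\rho_0$. If a benign client or one of its benign neighbors has correlation at least $1/2$, then the client's next model has error at most $2^k\xi/\beta=o(1)$. In particular, it again has correlation at least $1/2$. Since $\mathcal G_B$ is connected, all benign clients satisfy this error bound after $N$ rounds. Finally, $2^k\xi\le(\log d)^k\sqrt{d/m}$ for large $d$. ∎

**Proof of Corollary 1.** The preceding proof needs only that one benign client holds the intact tensors of $n$ distinct benign clients, chosen independently of the data and of $O$, together with $f$ arbitrary tensors.

(a) Every client signs its tensor. Benign clients forward the first validly signed tensor that they receive for each identity. After $N$ rounds, each benign client holds all benign tensors and at most one tensor per malicious identity.

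(b) Let $\tau=\lceil\log(2J)/\log(1/\nu)\rceil$. The public coins select $J$ independent random walks of length $\tau$ from each client. The tensor of each endpoint is relayed back along its walk. By the eigenvalue bound, any given endpoint has probability at most $1/N+\nu^\tau\le1/J$.

Let $\Delta$ be the degree of $\mathcal G$. The average degree of $\mathcal G_B$ is at least $(1-2\phi)\Delta$. A graph of average degree $\bar\Delta$ has on average at least $\bar\Delta^\tau$ walks of length $\tau$ per starting vertex [24]. So from some benign client, a walk is entirely benign with probability at least
$$\pi=(1-2\phi)^\tau=\Omega(J^{-\zeta}).$$

Reveal that client's walks one at a time. While the benign walks have fewer than $J\pi/2$ distinct endpoints, the next walk is benign and adds a new endpoint with probability at least $\pi/2$. By a Chernoff bound, with probability $1-o(1)$ we obtain $n\ge J\pi/4$ distinct benign sources.

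Count all other entries as arbitrary. Then $n=\Omega(J^{1-\zeta})$ and $\varepsilon=O(J^\zeta)$. Since $J^{1-3\zeta}\ge L^2s^2$ and $m\beta^2\ge L^2J^{\zeta(k-1)}d$, both conditions in (2) hold. ∎

## B Proof of Proposition 1

Split the clients other than client 1 into sets $A$ and $B$ of size $f$. Draw the data $D_1$ of client 1 from its marginal distribution. Draw parameters $\vartheta_A,\vartheta_B$ independently from the posterior given $D_1$. Give the clients in $A$ data from $\vartheta_A$ and those in $B$ data from $\vartheta_B$. Let everyone follow the protocol, and let $w$ be the output of client 1.

This experiment is an attack by $B$ when the true parameter is $\vartheta_A$. It is also an attack by $A$ when the true parameter is $\vartheta_B$. By the triangle inequality,
$$\mathbb E\operatorname{dist}(w,\vartheta_A)+\mathbb E\operatorname{dist}(w,\vartheta_B)\ge\mathbb E\operatorname{dist}(\vartheta_A,\vartheta_B).$$
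The right side is the risk of a randomized estimator that uses only $D_1$, so it is at least the local Bayes risk. One of the two attacks attains half of it. ∎

## C Proof of Theorem 2

Let $\kappa=\Theta(D^{k/2}/s)$ be as in Lemma 4. The hypothesis implies
$$N=o(1/\kappa+\varepsilon^2/\kappa^2).$$
In both cases below, malicious clients follow the protocol on their data, and $\mathbb P$ is the law of all $N$ datasets.

If $\kappa>\varepsilon^2$, then $N\kappa=o(1)$, and the attacker changes nothing. Lemma 4 with all multipliers equal to one gives $\mathrm{Adv}_D^2\le e^{N\kappa}=1+o(1)$.

If $\kappa\le\varepsilon^2$, then $N\kappa^2/\varepsilon^2=o(1)$. Malicious clients redraw their labels with conditional mean $-\theta\sigma(\langle u,x\rangle)/\varepsilon$, which is possible because $\theta\le\varepsilon$. The multipliers $a_i$ are independent. Each equals $1$ with probability $1/(1+\varepsilon)$ and $-1/\varepsilon$ otherwise. Thus $\mathbb Ea_i=0$, and $|\mathbb Ea_i^j|\le2\varepsilon^{1-j}$ for $j\ge2$. Lemma 4 gives
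$$\mathrm{Adv}_D^2\le\Big(1+4\varepsilon^2\sum_{j\ge2}\frac{(\kappa/\varepsilon^2)^j}{j!}\Big)^N\le\exp\Big(\frac{4N\kappa^2}{\varepsilon^2}\Big)=1+o(1).$$

It remains to turn a protocol into a test. Run the protocol on the given datasets, and accept if some client's output satisfies $\|P_i(w_i)\|>\xi$.

Under $\mathbb Q$, Lemma 3 with $\beta_i=0$ shows that the test accepts with probability $o(1)$. Under $\mathbb P$, outside an event of probability $o(1)$, a benign client with $|\langle w_i,u\rangle|\ge1/2$ has
$$\|P_i(w_i)\|\ge2^{1-k}\beta-\xi>\xi,$$
because $m\beta^2\ge Ld$. ∎

## D Proof of Theorem 3

Write $p'=B/A$ with positive integers $A,B$ and $B$ even. Put
$$d=t^A,\qquad N=t^B,\qquad K=kA+B,\qquad\delta=(2Ap-B)/4>0.$$
Let $Y$ be a tensor PCA instance with these $K$ and $\delta$, and set $u=v^{\otimes A}$. Fixing the first $B$ indices splits $Y$ into $N$ slices
$$Y_i=e_i\,d^{k/4-p/2}\,u^{\otimes k}+\text{standard Gaussian noise},$$
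with independent noise and signs $e=\sqrt N\,v^{\otimes B}$. Since $B$ is even, $\sum_ie_i\ge0$. So at most half of the signs are negative.

For each $i$, draw $m=d^{3k}$ standard Gaussian feature vectors. Let $\Phi_i$ be the matrix whose rows are the vectorized tensors $\mathbf H_k(x_{ij})/\sqrt{k!}$. The second moment matrix of a row is the projection onto symmetric tensors, and the fourth moment of its norm is $O(d^{2k})$. Chebyshev's inequality in Frobenius norm shows that $\|\Phi_i\|^2\le2m$ for all $i$, except with probability $O(Nd^{2k}/m)=o(1)$.

On this event, define the label vector of client $i$ by
$$y_i=\operatorname{sign}\Big(\frac{\Phi_i\operatorname{vec}Y_i}{\sqrt{2m}}+\omega_i\Big),\qquad\omega_i\sim\mathcal N\Big(0,\ I-\frac{\Phi_i\Phi_i^\top}{2m}\Big).$$
Given $v$ and the features, the vector inside the sign has identity covariance. By (1), its $j$-th coordinate has mean $e_i\gamma\,\mathrm{He}_k(\langle u,x_{ij}\rangle)$, where
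$$\gamma=d^{k/4-p/2}/\sqrt{2m\,k!}=o(1).$$

Up to total variation $o(1)$, the clients with $e_i=1$ thus hold independent samples from the single-index model
$$y=\operatorname{sign}\big(\gamma\,\mathrm{He}_k(\langle u,x\rangle)+\mathcal N(0,1)\big).$$
The other clients hold samples from the same model with flipped labels. By dominated convergence, $\beta=(1+o(1))\sqrt{2/\pi}\,k!\,\gamma$. Hence $s=\Theta(d^p)$.

Suppose that a protocol has the stated guarantee. Run it on these datasets, and take the output $w$ of a uniformly random client. With probability at least $1/4-o(1)$, we have $\langle w,u\rangle^2\ge1/4$.

Reshape $w$ into a $t\times t^{A-1}$ matrix $U$. Then $UU^\top$ has trace one and $v^\top UU^\top v\ge\langle w,u\rangle^2$. Output an eigenvector $\hat v$ of $UU^\top$, chosen with probability equal to its eigenvalue. This gives $\mathbb E\langle\hat v,v\rangle^2\ge1/16-o(1)$, contradicting the conjecture. ∎

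## E Proof of Theorem 4

**The benign set.** Divide the ring into $Q=N/\ell$ consecutive arcs of $\ell$ clients. Call the last two clients of arc $j$ its *gates*, $g_j^0$ and $g_j^1$. Every link from arc $j$ to arc $j+1$ starts at a gate. Each gate is adjacent to non-gate clients in both arcs.

Draw independent fair bits $b_1,\dots,b_{Q-1}$. The benign clients are all non-gate clients and the gates $g_j^{b_j}$ for $j<Q$. They induce a connected subgraph, and there are $Q+1\le2N/\ell$ malicious clients.

**The attack.** Put $M=Nd$, and draw independent uniform shifts $c_1,\dots,c_Q\in\mathbb Z_M$. Build a network with one copy of every client on each of $M$ sheets. A link from $g_j^1$ to arc $j+1$ joins sheet $h$ to sheet $h+c_j$. Every other link stays within its sheet. Each copy then has exactly one copy of each of its original neighbors, so the protocol can run on this network.

Draw $h_1$ uniformly from $\mathbb Z_M$, and put $h_{j+1}=h_j+b_jc_j$. Identify the benign clients of arc $j$ with their copies on sheet $h_j$. These copies are linked to one another exactly as in $\mathcal G_B$. All their other neighbors are copies of malicious clients.

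The attacker simulates every remaining copy, using fresh private coins, Gaussian features and fair random labels. A malicious client sends to each benign neighbor what the appropriate adjacent copy would send. The benign clients then have exactly the views of their copies.

**The testing problem.** Let $\mathbb P$ be the law of all $NM$ datasets, with the shifts $c$ public. Given these data, a tester runs the protocol on the large network. It accepts if some copy's output has $\|P_i(w_i)\|>\xi$. As in Appendix C, this test has the required property.

In Lemma 4, the multiplier is $1$ on the benign copies and $0$ elsewhere. Choose the constant in the theorem so that $e^{\ell\kappa}\le3/2$. Take two independent choices $(h_1,b)$ and $(h_1',b')$ with the same shifts, and let $\Delta_j=h_j-h_j'$. The two sets of benign copies meet in arc $j$ only if $\Delta_j=0$. Hence
$$\mathrm{Adv}_D^2\le\mathbb E\,(3/2)^{|\{j\le Q:\ \Delta_j=0\}|}.$$

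The variable $\Delta_1$ is uniform, and $\Delta_{j+1}=\Delta_j+(b_j-b_j')c_j$. So at each step $\Delta_j$ is unchanged with probability $1/2$, and is otherwise replaced by a fresh uniform value.

Let $A_j=\mathbb E(3/2)^{|\{i\le j:\Delta_i=0\}|}$, and let $B_j$ be the same expectation restricted to $\Delta_j=0$. Then $A_1=1+1/(2M)$, $B_1=3/(2M)$, and
$$B_{j+1}=\frac32\Big(\frac{B_j}2+\frac{A_j}{2M}\Big),\qquad A_{j+1}=A_j+\frac{B_{j+1}}3.$$
If $B_j\le3A_j/M$, then $B_{j+1}\le3A_j/M\le3A_{j+1}/M$ and $A_{j+1}\le(1+1/M)A_j$. By induction,
$$\mathrm{Adv}_D^2\le A_Q\le e^{Q/M}=1+o(1).\qquad∎$$

## F Useful Technical Lemmas

**Lemma 2 (Certificate).** *Let $(x_{ij},y_{ij})$, for $i\le n$ and $j\le m$, be independent, with $x_{ij}\sim\mathcal N(0,I_d)$, $|y_{ij}|\le1$ and $n,m\le d^{O(1)}$. Fix $O$ and put $W_i=\sum_j(X_{ij}-\mathbb EX_{ij})$. There is $L_0=(\log d)^{O_k(1)}$ such that, with probability $1-o(1)$,*
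$$\sup_{Z\in\mathcal K}\sum_{i\le n}\|W_i\|_Z^2\le L_0\big(nmd+\sqrt n\,m\,d^{k/2}+d^k\big).$$

*Proof.* Let $\tilde X=X-\mathbb EX$. Write $\sum_iW_iW_i^\top=A+B$, where
$$A=\sum_{i,j}\tilde X_{ij}\tilde X_{ij}^\top,\qquad B=\sum_i\sum_{j\ne j'}\tilde X_{ij}\tilde X_{ij'}^\top.$$
The map $\mathcal R$ only permutes entries. So for $Z\in\mathcal K$,
$$\sum_i\|W_i\|_Z^2=\langle Z,A\rangle+\langle\mathcal R(Z),\mathcal R(B)\rangle\le\|A\|+\|\mathcal R(B)\|.$$
For a random matrix $F$, let $|F|_t=(\mathbb E\|F\|^t)^{1/t}$, where $t$ is a large constant multiple of $\log d$. By Markov's inequality, it suffices to bound $|A|_t$ and $|\mathcal R(B)|_t$.

*Step 1: removing the labels.* The entries of $(a\otimes b)g^\top$ are orthonormal random variables, so Bessel's inequality gives $\|\mathbb EX_{ij}\|\le1$. Therefore
$$\|A\|\le2\|F_1\|^2+2nm,$$
where $F_1$ is the $q^2\times nmr$ matrix with column blocks $(a_{ij}\otimes b_{ij})g_{ij}^\top$.

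For a uniformly random subset $I\subseteq[m]$,
$$B=4\,\mathbb E_I\sum_i\sum_{j\in I,\,j'\notin I}\tilde X_{ij}\tilde X_{ij'}^\top.$$
By convexity, it suffices to treat a fixed $I$. The sum is then bilinear in two independent families of samples.

We use two standard inequalities [26]. For independent random matrices $F_l$ and independent random signs $\epsilon_l$, symmetrization gives
$$\Big|\sum_l(F_l-\mathbb EF_l)\Big|_t\le2\Big|\sum_l\epsilon_lF_l\Big|_t.$$
For fixed matrices $F_l$ and scalars $|y_l|\le1$, contraction gives
$$\Big|\sum_l\epsilon_ly_lF_l\Big|_t\le\Big|\sum_l\epsilon_lF_l\Big|_t.$$
Apply both to each family in turn, conditionally on the other family. Once the labels are removed, the signs can be absorbed into the Gaussian blocks $x^{(1)}$. We obtain $|\mathcal R(B)|_t\le16\max_I|F_2|_t$, where
$$F_2=\sum_i\sum_{j\in I,\,j'\notin I}\langle g_{ij},g_{ij'}\rangle\,(a_{ij}\otimes a_{ij'})(b_{ij}\otimes b_{ij'})^\top.$$

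*Step 2: flattenings.* For fixed $d_1\times d_2$ matrices $M_l$, independent standard Gaussians $\gamma_l$ and $t\ge\max\{1,\log(d_1+d_2)\}$, the matrix Gaussian series bound [25, Theorem 4.1.1] gives
$$\Big|\sum_l\gamma_lM_l\Big|_t\le C\sqrt t\,\Big(\Big\|\sum_lM_lM_l^\top\Big\|^{1/2}+\Big\|\sum_lM_l^\top M_l\Big\|^{1/2}\Big),$$
where $C$ is absolute. The two terms are the norms of the matrices obtained by appending $l$ to the column index and to the row index.

The matrix $F_1$ is multilinear in $k$ independent Gaussian arrays, one for each block. The matrix $F_2$ is multilinear in $2k$ arrays, one for each block and family. Each array is indexed by a client, a sample and a coordinate.

Apply the inequality to one array at a time, conditionally on the rest. Up to a factor $(\log d)^{O_k(1)}$, both $|F_1|_{2t}$ and $|F_2|_t$ are bounded by the largest norm of a corresponding *flattening*. A flattening is the deterministic matrix obtained by appending the index of each array either to the row index or to the column index. All flattenings have polynomial dimensions.

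After zero rows and columns are deleted, a flattening is a tensor product over the summation indices. An index that occurs on both sides contributes an identity matrix. An index that occurs on one side only contributes an all-ones vector. So *the squared norm of a flattening is the product of the ranges of the indices that occur on one side only.*

*Step 3: counting.* In $F_1$, the indices $i$ and $j$ always occur in the column. If every array is sent to the column, all $2h$ row coordinates occur on both sides, and the squared norm is $nmr$. Otherwise $i$ and $j$ occur on both sides, and the squared norm is at most $q^2r\le d^k$. Hence
$$|A|_t\le(\log d)^{O_k(1)}(nmd+d^k).$$

In $F_2$, call a family *unsplit* if all its arrays go to the same side.

- In an unsplit family, exactly $h$ of the first $2h$ coordinate indices occur on both sides. These $2h$ indices and the sample index contribute at most $mq$.
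- In a split family, the sample index and the client index $i$ occur on both sides. The first $2h$ coordinate indices contribute at most $q^2$.
- The coordinate summed in $\langle g,g'\rangle$ contributes at most $r$.
- The index $i$ can contribute $n$ only if both families are unsplit.

Every flattening of $F_2$ therefore has squared norm at most
$$r\max\{nm^2q^2,\ mq^3,\ q^4\}\le d^k\max\{nm^2,\ d^k\}.$$
Here we used $q^2r\le d^k$ and $mq\le\max\{m^2,q^2\}$. Thus
$$|\mathcal R(B)|_t\le(\log d)^{O_k(1)}(\sqrt n\,m\,d^{k/2}+d^k).\qquad∎$$

**Lemma 3 (Uniform Local Step).** *Let client $i$ hold $m\ge d$ independent samples from a single-index model with $|y|\le1$ and coefficient $\beta_i$, which may be zero. With probability at least $1-e^{-d}$,*
$$\sup_{\|w\|=1}\big\|P_i(w)-\beta_i\langle w,u\rangle^{k-1}u\big\|\le\xi:=(\log d)^{k-1}\sqrt{d/m}.$$

*Proof.* Fix unit vectors $w,v$, and put $z=\langle w,x\rangle$. Differentiating the generating function gives
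$$\langle\mathbf H_k(x),w^{\otimes(k-1)}\otimes v\rangle=\mathrm{He}_{k-1}(z)\langle v,x\rangle-(k-1)\mathrm{He}_{k-2}(z)\langle v,w\rangle.$$
By (1), without the cutoff $\chi$ the mean of $\langle P_i(w),v\rangle$ would be $\beta_i\langle w,u\rangle^{k-1}\langle u,v\rangle$. By Cauchy–Schwarz, the cutoff changes this mean by $O(\Pr(|z|>R)^{1/2})=O(1/m)$.

With the cutoff, each summand is $O(R^{k-1}(1+|\langle v,x\rangle|))$. It is therefore sub-Gaussian with norm $O(R^{k-1})$. Take an $m^{-2}$-net of the sphere with at most $(3m^2)^d$ points. A union bound over pairs $(w,v)$ in the net bounds all deviations from the mean by
$$O\big(R^{k-1}\sqrt{d\log m/m}\big)=O\big((\log d)^{k/2}\sqrt{d/m}\big),$$
except with probability $e^{-2d}$.

Except with probability $e^{-2d}$, we also have $\frac1m\sum_j\|x_{ij}\|^2\le2d$. On that event, $(w,v)\mapsto\langle P_i(w),v\rangle$ is $O(R^{k-1}d)$-Lipschitz. The target function is $O(1)$-Lipschitz. Passing from the net to the sphere therefore costs $O(R^{k-1}/m)$. Since $k/2<k-1$, the total error is at most $\xi$ for large $d$. ∎

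**Lemma 4 (Low-degree Bound).** *Let $\sigma$, $\theta$ and $u$ be as in Assumption 3. Let $c$ be public randomness, and let $a=(a_i)$ be random multipliers with $|a_i|\theta\le1$, where $(a,c)$ is independent of $u$ and the features. Under $\mathbb P$, batch $i$ has $m$ samples, and all labels are conditionally independent with means $a_i\theta\sigma(\langle u,x_{ij}\rangle)$. Then*
$$\mathrm{Adv}_D^2\le\mathbb E\prod_i\Big(1+\frac{\kappa a_ia_i'}m\Big)^m,\qquad\kappa=m\theta^2\Big(\frac{kD}d\Big)^{k/2}=\Theta\Big(\frac{D^{k/2}}s\Big),$$
*where $a$ and $a'$ are independent copies given $c$.*

*Proof.* The likelihood ratio with respect to $\mathbb Q$ is
$$\mathbb E_{u,a\mid c}\prod_{i,j}\big(1+a_i\theta\,y_{ij}\,\sigma(\langle u,x_{ij}\rangle)\big).$$
The quantity $\mathrm{Adv}_D$ is the $L^2(\mathbb Q)$ norm of its part of degree at most $D$ in the labels. Distinct label monomials are orthogonal. For a set $S$ of samples, let $a_S=\prod_{(i,j)\in S}a_i$. Then
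$$\mathrm{Adv}_D^2=\sum_{|S|\le D}\mathbb E_c\big[\mathbb E[a_S\mid c]^2\big]\ \mathbb E_{u,u'}\big[\Gamma(\langle u,u'\rangle)^{|S|}\big],$$
where $u'$ is an independent copy of $u$ and
$$\Gamma(\langle u,u'\rangle)=\theta^2\,\mathbb E[\sigma(\langle u,x\rangle)\sigma(\langle u',x\rangle)].$$

The Hermite expansion of $\sigma$ starts at degree $k$, and $\mathbb E\sigma^2\le1$. Hence $|\Gamma(\rho)|\le\theta^2|\rho|^k$. For uniform unit vectors, $\mathbb E|\langle u,u'\rangle|^j\le(j/d)^{j/2}$. The last expectation in the sum is therefore at most $(\kappa/m)^{|S|}$ when $|S|\le D$.

After this substitution all terms are nonnegative, so we may drop the restriction on $|S|$. Since $\mathbb E_c[\mathbb E[a_S\mid c]^2]=\mathbb E[a_Sa_S']$, summing over all $S$ gives the stated product. ∎
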